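# A SHORT PROOF OF THE BYRD–CURTIS–NOCEDAL CONVERGENCE THEOREM FOR INEXACT SQP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the inexact sequential quadratic programming (SQP) method of Byrd, Curtis, and Nocedal drives the first-order optimality error to zero. The line search condition is the one used in their analysis, and so are the assumptions: the functions, derivatives, multipliers, and Hessian approximations are bounded, the constraint Jacobians have uniformly full rank, and the curvature on their null spaces is uniformly positive. The proof needs no classification of steps by the size of their tangential and normal components. Primal and dual feasibility follow together from the decrease of one potential function.

**Key words.** equality constrained optimization, sequential quadratic programming, inexact steps, global convergence, potential function

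**AMS subject classifications.** 65K05, 90C30, 90C55

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0,\tag{1.1}$$

in which $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^t$ are twice continuously differentiable. When the problem is large, the linear systems of an SQP method can often be solved only approximately. Byrd, Curtis, and Nocedal [3] gave two tests for accepting an approximate solution. Under boundedness, rank, and curvature conditions (Assumptions 4.1 below), they proved that the gradient of the Lagrangian then tends to zero [3, Theorem 4.10]. Our purpose is to give a simpler proof of that theorem.

The original argument uses ten lemmas. It divides the iterations into two classes by comparing the tangential and normal components of the step, and it measures progress differently in each class. A second case distinction, on the sign of the curvature, bounds the penalty parameter. The steps and constraint values are then shown to vanish, and dual feasibility is obtained last by a separate threshold argument.

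Two observations remove most of this work. First, the steps are bounded, so every term containing the normal component can be absorbed in one error term that the acceptance tests already control. One calculation then replaces both case distinctions. Second, once the penalty parameter has settled, the squared optimality error plus a suitable multiple of the merit function is nonincreasing. This yields the theorem directly, with no intermediate limits for the steps or the constraints.

We know of no proof of the theorem shorter than the one in [3]. Its authors extended the method to nonconvex problems in [4]. Berahas, Curtis, Robinson, and Zhou [2, §2.4] analyze exact steps and retain the two classes of iterations. Curtis, Robinson, and Zhou [6] and Berahas, Bollapragada, and Zhou [1] allow inexact steps for stochastic objectives, but they use different residual tests and build a lower bound on the curvature term into the model reduction condition. Smee and Roosta [11] study a method that computes the two step components separately.

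Several of our ingredients are borrowed. The decomposition of the step, the relation (4.3), and the line search estimate (4.6) appear in [3], and we rederive them. The step bound in Lemma 4.2 is related to the Finsler–Debreu lemma [7]. The recursion (4.7) is of the inexact Newton type [8], and a version of its first block is used in [3]. Adding a squared Lagrangian gradient to a merit function is the idea behind the exact augmented Lagrangian of Di Pillo and Grippo [9], which Na, Anitescu, and Kolar [10] use in an SQP line search. In our argument such a term enters only the analysis.

The iteration is outlined in §2 and the acceptance tests are stated in §3. The entire proof is in §4. Section 5 explains why the form of the line search condition matters, and §6 contains some closing remarks.

## 2. Outline of the Algorithm

Let $g$ be the gradient of $f$ and $A$ the Jacobian of $c$. The first-order conditions for (1.1) are $F(x,\lambda)=0$, where

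$$F(x,\lambda)\triangleq\begin{bmatrix}g(x)+A(x)^T\lambda\\ c(x)\end{bmatrix}.\tag{2.1}$$

At an iterate $(x_k,\lambda_k)$ we write $F_k$, $g_k$, $c_k$, and $A_k$ for the values of these functions, and $W_k$ for a symmetric approximation of the Hessian of the Lagrangian. The residual of a step $(d_k,\delta_k)$ in the SQP system is

$$R_k=\begin{bmatrix}\rho_k\\ r_k\end{bmatrix}\triangleq F_k+\begin{bmatrix}W_kd_k+A_k^T\delta_k\\ A_kd_k\end{bmatrix}.\tag{2.2}$$

Progress is measured by the merit function $\phi(x;\pi)\triangleq f(x)+\pi\|c(x)\|$. For the current penalty parameter $\pi_k>0$, linearizing $f$ and $c$ predicts the decrease

$$\Delta_k\triangleq-g_k^Td_k+\pi_k(\|c_k\|-\|r_k\|).\tag{2.3}$$

The steplength $\alpha_k$ is the first trial value $\alpha$ that satisfies the Armijo condition

$$\phi(x_k+\alpha d_k;\pi_k)\le\phi(x_k;\pi_k)-\eta\alpha\Delta_k,\tag{2.4}$$

where $0<\eta<1$. This is condition (3.10) of [3], the one adopted there for the analysis. Backtracking starts from $\alpha=1$ and replaces a rejected $\alpha$ by a value in $[\nu\alpha,\nu'\alpha]$, with $0<\nu\le\nu'<1$ fixed.

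*Notation.* Norms are Euclidean. We write $a_k=O(b_k)$ if $\|a_k\|\le\gamma b_k$ for all $k$, with $\gamma>0$ independent of $k$. The symbols $\gamma_1,\gamma_2,\gamma_3$ also denote positive constants independent of $k$.

## 3. Step Acceptance Conditions

We now recall the tests of [3]. Fix $\kappa,\epsilon,\sigma,\tau\in(0,1)$ and $\beta>0$, and let

$$\omega_k\triangleq\max\{\tfrac12d_k^TW_kd_k,\,0\}.$$

**Termination Test I.** *The step satisfies $\|R_k\|\le\kappa\|F_k\|$ and the model reduction condition*

$$-g_k^Td_k-\omega_k+\pi_{k-1}(\|c_k\|-\|r_k\|)\ge\sigma\pi_{k-1}\max\{\|c_k\|,\ \|r_k\|-\|c_k\|\}.\tag{3.1}$$

**Termination Test II.** *The step satisfies $\|r_k\|\le\epsilon\|c_k\|$ and $\|\rho_k\|\le\beta\|c_k\|$.*

The penalty parameter changes only if Test II holds and

$$(1-\tau)\pi_{k-1}(\|c_k\|-\|r_k\|)<g_k^Td_k+\omega_k.\tag{3.2}$$

In that case it becomes

$$\pi_k=\frac{g_k^Td_k+\omega_k}{(1-\tau)(\|c_k\|-\|r_k\|)}+10^{-4}.\tag{3.3}$$

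The proof of Lemma 4.3 confirms that this denominator is positive under our assumptions.

> **Algorithm A** (Byrd, Curtis, and Nocedal [3]). Choose $x_0$, $\lambda_0$, and $\pi_{-1}>0$. For $k=0,1,2,\dots$:
>
> 1. Find a step $(d_k,\delta_k)$ that passes Termination Test I or II.
> 2. If Test II and (3.2) hold, define $\pi_k$ by (3.3). Otherwise keep $\pi_k=\pi_{k-1}$.
> 3. Backtrack to a steplength $\alpha_k$ satisfying (2.4).
> 4. Set $(x_{k+1},\lambda_{k+1})=(x_k,\lambda_k)+\alpha_k(d_k,\delta_k)$.

## 4. Global Analysis

We consider an infinite run of Algorithm A under the hypotheses of [3].

**Assumptions 4.1.** *The iterates lie in a convex set $\Omega$, and:*

*(a) $f$, $c$, and their derivatives of orders one and two are bounded on $\Omega$;*

*(b) $\{\lambda_k\}$ is bounded;*

*(c) each $A_k$ has full row rank, with singular values bounded away from zero uniformly in $k$;*

*(d) $\{W_k\}$ is bounded;*

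*(e) for some $\mu>0$ and all $k$, $u^TW_ku\ge\mu\|u\|^2$ whenever $A_ku=0$.*

Error terms will be measured by $s_k\triangleq\|c_k\|+\|r_k\|$. Either termination test implies

$$\|R_k\|\le\kappa\|F_k\|+(\beta+\epsilon)\|c_k\|.\tag{4.1}$$

Since $F_k$ is bounded by (a) and (b), so are $\rho_k$ and $s_k$.

The first lemma contains all the linear algebra that we need.

**Lemma 4.2.** *The steps $d_k$ are bounded, and*

$$\|d_k\|^2=O(\omega_k+s_k),\qquad g_k^Td_k+2\omega_k=O(\|\rho_k\|+s_k).\tag{4.2}$$

*Proof.* We omit the index $k$. Let $v=A^T(AA^T)^{-1}(r-c)$ and $u=d-v$. Then $v=O(s)$ by (c), and $Au=0$ because $Ad=r-c$. Multiplying the first block of (2.2) by $u^T$ and using (e) gives

$$\mu\|u\|^2\le u^TWu=(\rho-g-Wv)^Tu.\tag{4.3}$$

The vector in parentheses is bounded, so $u$ and $d$ are bounded. Every term containing $v$ in the expansions of $\|d\|^2$, $g^Td$, and $d^TWd$ is therefore $O(s)$. In particular, $d^TWd=u^TWu+O(s)$. Since $u^TWu\ge0$, taking positive parts gives

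$$2\omega=u^TWu+O(s).$$

The inequality and the equation in (4.3) now yield, respectively,

$$\|d\|^2=\|u\|^2+O(s)\le 2\omega/\mu+O(s),$$

$$g^Td+2\omega=g^Tu+u^TWu+O(s)=\rho^Tu+O(s).$$

As $u$ is bounded, (4.2) follows. ∎

The second estimate in (4.2) controls the penalty parameter, and the first relates the step to the predicted decrease.

**Lemma 4.3.** *The sequence $\{\pi_k\}$ is nondecreasing and eventually constant. Moreover, $\Delta_k\ge0$ and*

$$\|d_k\|+s_k=O\big(\sqrt{\Delta_k}\big).\tag{4.4}$$

*Proof.* Under Test II we have $\|c_k\|-\|r_k\|\ge(1-\epsilon)\|c_k\|$ and $\|\rho_k\|+s_k\le(\beta+1+\epsilon)\|c_k\|$. For such steps, (4.2) and $\omega_k\ge0$ give

$$g_k^Td_k+\omega_k\le\gamma_1(\|c_k\|-\|r_k\|).$$

By (3.2), an update thus requires $\|c_k\|>\|r_k\|$ and $\pi_{k-1}<\gamma_1/(1-\tau)$. Each update raises the parameter by more than $10^{-4}$, so only finitely many occur.

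If Test II holds, step 2 ensures $g_k^Td_k+\omega_k\le(1-\tau)\pi_k(\|c_k\|-\|r_k\|)$. Hence $\Delta_k-\omega_k\ge\tau(1-\epsilon)\pi_k\|c_k\|$, and the maximum in (3.1) equals $\|c_k\|$. If Test II fails, then (3.1) holds and $\pi_k=\pi_{k-1}$. The maximum in (3.1) is always at least $s_k/3$, so for every $k$

$$\Delta_k\ge\omega_k+\tfrac13\bar\sigma\pi_ks_k,\qquad\bar\sigma\triangleq\min\{\sigma,\tau(1-\epsilon)\}.\tag{4.5}$$

Since $\pi_k\ge\pi_{-1}$, we have $\omega_k+s_k=O(\Delta_k)$. Now (4.4) follows from (4.2) and $s_k^2=O(s_k)$. ∎

We need only one fact about the steplengths.

**Lemma 4.4.** $\sum_k\alpha_k=\infty$.

*Proof.* Suppose the sum is finite. Since the steps are bounded, all points $x_k+\alpha d_k$ with $0\le\alpha\le1$ then lie in one closed ball, on which the second derivatives of $f$ and $c$ are bounded. Note that $c_k+\alpha A_kd_k=(1-\alpha)c_k+\alpha r_k$. By Lemma 4.3, $\pi_k$ is bounded and $\|d_k\|^2=O(\Delta_k)$. Taylor's theorem therefore gives, for $0\le\alpha\le1$,

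$$\begin{aligned}\phi(x_k+\alpha d_k;\pi_k)-\phi(x_k;\pi_k)&\le\alpha g_k^Td_k+\pi_k\big(\|(1-\alpha)c_k+\alpha r_k\|-\|c_k\|\big)+\gamma_2\alpha^2\Delta_k\\&\le-(1-\gamma_2\alpha)\alpha\Delta_k.\end{aligned}\tag{4.6}$$

Every trial value $\alpha\le(1-\eta)/\gamma_2$ thus satisfies (2.4). Hence $\alpha_k\ge\min\{1,\nu(1-\eta)/\gamma_2\}$ for all $k$, which contradicts the finiteness of the sum. ∎

We can now prove [3, Theorem 4.10].

**Theorem 4.5.** *Under Assumptions 4.1, the iterates of Algorithm A, with the Armijo condition (2.4), satisfy*

$$\lim_{k\to\infty}\left\|\begin{bmatrix}g_k+A_k^T\lambda_k\\ c_k\end{bmatrix}\right\|=0.$$

*Proof.* By (a), (b), and the convexity of $\Omega$, we have $F_{k+1}=F(x_k,\lambda_{k+1})+O(\alpha_k\|d_k\|)$. The function $F$ is affine in $\lambda$, and the terms $W_kd_k$ and $A_kd_k$ in (2.2) are $O(\|d_k\|)$. Thus

$$F_{k+1}=F_k+\alpha_k\begin{bmatrix}A_k^T\delta_k\\0\end{bmatrix}+O(\alpha_k\|d_k\|)=(1-\alpha_k)F_k+\alpha_kR_k+O(\alpha_k\|d_k\|).\tag{4.7}$$

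Let $\theta=1-\kappa$. Taking norms and using (4.1) and (4.4), we find

$$\|F_{k+1}\|\le(1-\theta\alpha_k)\|F_k\|+\theta\alpha_k\sqrt{\gamma_3\Delta_k}.$$

The right-hand side is a convex combination, so convexity of the square gives

$$\|F_{k+1}\|^2\le(1-\theta\alpha_k)\|F_k\|^2+\theta\gamma_3\alpha_k\Delta_k.\tag{4.8}$$

Let $\bar\pi$ be the final value of the penalty parameter, and define

$$\phi_k\triangleq\phi(x_k;\bar\pi),\qquad V_k\triangleq\|F_k\|^2+\frac{\theta\gamma_3}{\eta}\,\phi_k.$$

For all large $k$, (2.4) gives $0\le\eta\alpha_k\Delta_k\le\phi_k-\phi_{k+1}$, so (4.8) implies

$$V_{k+1}\le V_k-\theta\alpha_k\|F_k\|^2.\tag{4.9}$$

Both $\phi_k$ and $V_k$ are eventually nonincreasing, and both are bounded below by (a). They therefore converge, and hence so does $\|F_k\|^2$. Summing (4.9) gives $\sum_k\alpha_k\|F_k\|^2<\infty$, so by Lemma 4.4 the limit is zero. ∎

## 5. The Line Search Condition

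This section is not needed for the proof above. The Armijo condition is first introduced in [3, (2.8)] with the exact directional derivative $D_k$ of $\phi(\cdot\,;\pi_k)$ at $x_k$ along $d_k$:

$$\phi(x_k+\alpha d_k;\pi_k)\le\phi(x_k;\pi_k)+\eta\alpha D_k.\tag{5.1}$$

Before adopting (2.4), the authors remark that their analysis applies to either condition. The theorem does hold with (5.1) for small $\eta$, but not for every $\eta\in(0,1)$.

*Small $\eta$.* The estimate (4.6) holds for each fixed $k$ with some constant, and letting $\alpha\to0$ gives $D_k\le-\Delta_k$. On the other hand, (4.5) gives

$$D_k\ge g_k^Td_k-\pi_k\|A_kd_k\|\ge-\Delta_k-2\pi_k\|r_k\|\ge-(1+6/\bar\sigma)\Delta_k.$$

Thus (5.1) implies (2.4), and (5.1) is implied by (2.4) with $\eta'=\eta(1+6/\bar\sigma)$ in place of $\eta$. If $\eta'<1$, the proof of Lemma 4.4 applies with $\eta'$ and the rest of §4 is unchanged. The values of $\eta$, $\sigma$, $\tau$, and $\epsilon$ in [3, §5] satisfy this restriction.

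*A counterexample for $\eta=9/10$.* Let $x=(y,z)\in\mathbb R^2$, $f(x)=-y$, $c(x)=z$, and $W_k=\operatorname{diag}(1,0)$. Take $\kappa=1/2$, $\pi_{-1}=1$, $y_0=\lambda_0=0$, and an irrational $z_0\in(0,1/8)$. Backtrack by halving, and use the steps

$$d_k=(1,-\tfrac14\operatorname{sign}z_k),\qquad\delta_k=0.$$

Suppose that $\pi_{k-1}=1$ and that $z_k$ is irrational with $|z_k|<1/8$. Then $\rho_k=0$ and $|r_k|=\frac14-|z_k|>|z_k|$, so Test II fails and $\pi_k=1$. Test I holds, because $\|F_k\|\ge1$ and the left-hand side of (3.1) equals $\frac14+2|z_k|$. Moreover,

$$\phi(x_k+\alpha d_k;1)-\phi(x_k;1)=\max\{-\tfrac54\alpha,\ -\tfrac34\alpha-2|z_k|\}.$$

Hence $D_k=-5/4$, and (5.1) holds exactly when $\alpha\le\frac{16}3|z_k|$. This bound is less than one, so halving gives $\frac83|z_k|<\alpha_k\le\frac{16}3|z_k|$. It follows that $|z_{k+1}|\le|z_k|/3$, and $z_{k+1}$ is irrational because $\alpha_k$ is rational.

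By induction, $\sum_k\alpha_k\le8z_0<1$. The iterates are therefore bounded and Assumptions 4.1 hold, yet $\|F_k\|\ge1$ for every $k$.

## 6. Final Remarks

We close with two further consequences of the argument in §4.

First, [3] also permits $\kappa\ge1$ in Termination Test I, provided the test additionally requires

$$\|\rho_k\|\le\max\{\kappa_1\|g_k+A_k^T\lambda_k\|,\ \kappa_2\|c_k\|\},\qquad0<\kappa_1<1,\quad\kappa_2>0.$$

Our proof covers this variant. Inequality (4.1) still bounds the residuals, so the three lemmas are unaffected. Either test now gives $\|R_k\|\le\kappa_1\|F_k\|+O(s_k)$, and the proof of Theorem 4.5 applies with $\theta=1-\kappa_1$.

Second, we did not assume that rejected trial points lie in $\Omega$, a condition used implicitly in [3, Lemma 4.8] and stated explicitly in [2]. If, in addition to Assumptions 4.1, they do lie in $\Omega$ or the iterates are bounded, then (4.6) holds uniformly in $k$ and $\alpha_k$ is bounded away from zero. In that case (4.9) gives $\sum_k\|F_k\|^2<\infty$. The number of iterations with $\|F_k\|>\zeta$ is then at most a constant times $\zeta^{-2}$, an order known for other SQP methods [5, 11].
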